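\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde O}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{Federated Stochastic Bilevel Optimization Beyond the $\epsilon^{-1.5}$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic federated bilevel optimization in which every client has its own strongly convex inner problem. The FedBiOAcc algorithm of Li, Huang and Huang reaches squared hyper-gradient norm $\epsilon$ with $\tO(\epsilon^{-1.5})$ oracle calls per client, and later work needs only $O(\epsilon^{-1})$ communication rounds. We improve both exponents in terms of the outer dimension $d$, for any inner dimension and with no bound on heterogeneity. For $d\le3$, our algorithm FedTrap needs $\tO(\epsilon^{-1})$ calls and $O(\log(1/\epsilon))$ rounds. For every $d\ge4$, provided the minimum is attained, our algorithm FedGrid needs $\tO(\epsilon^{-1.5+3/(d+2)})$ calls and $O(\epsilon^{-1+3/(d+2)})$ rounds. For a fixed number of clients and mean-square smooth oracles, we prove that these call counts are optimal up to logarithms when $d\le4$ and when $d\ge25$.
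\end{abstract}

\section{Introduction}
In a bilevel problem, the outer objective depends on the minimizer of an inner problem. In the federated version studied here, $M$ clients share the outer variable and each keeps its own inner problem. Li, Huang and Huang \cite[Theorem 2]{LHH22} gave the bound $\tO(T^{-2/3})$ on the mean squared hyper-gradient norm after $T$ iterations of FedBiOAcc. This amounts to $\tO(\epsilon^{-1.5})$ oracle calls per client. Their later paper \cite{LHH23} obtains the same count in $O(\epsilon^{-1})$ rounds. To our knowledge, these are still the best exponents for a fixed number of clients.

The exponent $1.5$ is usually called optimal because of the lower bound in \cite{ACD}. That bound lets the dimension grow as $\epsilon\to0$. In bilevel problems, however, the large variable is often the inner one. In the fairness experiment of \cite{LHH22} on the Adult data, the outer variable consists of five group weights.

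We show that the exponent can be lowered in every outer dimension. Our algorithms let the server compare objective values at many points. The difficulty is that the oracle gives only noisy derivatives, and each value depends on $M$ inner solutions. We estimate all the values together, by integrating the gradient of a Lagrangian along a dyadic tree. A short edge of length $r$ costs an amount proportional to $r^4$, and errors in the inner solutions enter only at second order. Our contributions are the following.
\begin{enumerate}
\item Under weaker assumptions than \cite{LHH22}, FedTrap has rate $\tO(T^{-1})$ for $d\le3$, with logarithmically many rounds. This extends to $d\le5$ if the initial sublevel set is bounded.
\item For every $d\ge4$, FedGrid has rate $\tO(T^{-2/3-4/(3d)})$ whenever the minimum is attained. It also uses polynomially fewer rounds than \cite{LHH23}.
\item We prove that the first rate is optimal, and that the second is optimal for $d=4$ and $d\ge25$. We also show that, without an additional assumption, the rate $\tO(T^{-1})$ is possible exactly when $d\le3$.
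\end{enumerate}

\noindent\textbf{Organization.} Section 2 reviews earlier work and Section 3 states the setting. Section 4 gives the algorithms and Section 5 the theorems. Section 6 applies them to group fairness. The proofs are in the appendices.

\noindent\textbf{Notations.} Norms are Euclidean or spectral. A point is \emph{$\epsilon$-stationary} if $\|\nabla h(x)\|^2\le\epsilon$. We write $\alpha=\sqrt\epsilon$ and take $\epsilon$ small enough. Constants in $O(\cdot)$ may depend on $d$ and on the constants in the assumptions, but not on $M$ or the inner dimension. The symbol $\tO$ also hides powers of $\log(M/(\epsilon\beta))$, where $\beta$ is the failure probability.

\section{Related Works}
\textbf{Bilevel Optimization.} Non-asymptotic rates for strongly convex inner problems go back to \cite{GW}. Variance reduction gives the exponent $1.5$ for one inner problem \cite{Kh,YJL} and for many \cite{Guo,HuQ}. Multilevel Monte Carlo gives $\tO(\epsilon^{-2})$ calls in total for any number of inner problems \cite{HuY}, which is preferable when $M$ is very large. Recent work such as \cite{PY} concerns the weaker oracle without Hessian-vector products. We use the auxiliary linear-system variable of \cite{Dag}.

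\noindent\textbf{Federated Learning.} When the inner problem is shared by all clients, linear speedup in $M$ is known \cite{Gao,HZJ,LHH23}. For local inner problems, the guarantees of \cite{LHH22,LHH23} have no such speedup, and they assume bounded heterogeneity.

\noindent\textbf{Fixed Dimension.} With exact values, Vavasis \cite{Vav} accelerated gradient descent by starting it from the best point of a grid. Bubeck and Mikulincer \cite{BM} introduced gradient flow trapping, which has logarithmic depth and was refined in \cite{HZ,ZHTS}. These are the closest methods to ours. The server rule of FedGrid is that of Vavasis, and the server rule of FedTrap is an error-tolerant form of the parallel trap of Hollender and Zampetakis \cite{HZ}. What we add is a way to run these rules cheaply from noisy bilevel derivatives, and the matching lower bounds. For recent fixed-dimension lower bounds, see \cite{GD7,FD,Box}.

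\noindent\textbf{Techniques.} Our tree is a multilevel estimator in the sense of Heinrich \cite{Hei}. Second-order accuracy of the Lagrangian is the adjoint correction of numerical analysis \cite{PG}. Our descent phase is a nested form of SPIDER \cite{Fang,ZXG}. The lower bounds use hidden paths \cite{Vav,BM}, paths on several scales \cite{Box}, Bernoulli masks \cite{ACD}, and oscillating priors as in deconvolution \cite{Fan}.

\section{Preliminaries}
We consider
\begin{equation}
\min_{x\in\R^d}h(x)=\frac1M\sum_{m=1}^Mh^{(m)}(x),\qquad
h^{(m)}(x)=f^{(m)}(x,y^{(m)}_x),\qquad
y_x^{(m)}=\arg\min_{y\in\R^p}g^{(m)}(x,y).
\end{equation}
The initial point is $(0,0)$. In one round, the server broadcasts a message and every client replies.

\begin{assumption}\label{a1}
Each $f^{(m)}$ is $C^1$ with $\|\nabla_yf^{(m)}\|\le C_f$. Each $g^{(m)}$ is $C^2$ and $\mu$-strongly convex in $y$. Also $h(0)-\inf h\le\Delta$ and $\frac1M\sum_m\|y_0^{(m)}\|^2\le C_y^2$.
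\end{assumption}

\begin{assumption}\label{a2}
Client $m$ has unbiased estimators of $\nabla f^{(m)}$, $\nabla_yg^{(m)}$, $\nabla^2_{xy}g^{(m)}$ and $\nabla^2_{yy}g^{(m)}$. Each estimator $A$ satisfies
\[
\E\|A(x,y;\xi)-\E A(x,y;\xi)\|^2\le\sigma^2,\qquad
\E\|A(x,y;\xi)-A(x',y';\xi)\|^2\le L^2\|(x,y)-(x',y')\|^2 .
\]
\end{assumption}

One \emph{call} evaluates the estimators at one point and one sample $\xi$. The matrices are only applied to a vector. Like FedBiOAcc, our algorithms use each sample at no more than two points. Both assumptions follow from the hypotheses of \cite{LHH22}, where smoothness is required of every sample.

Fix a client and drop the index $m$. Let $V=C_f/\mu$, $z=(y,v)$ and $w=(x,z)$, always with $\|v\|\le V$. Define
\[
\cL(w)=f(x,y)-\langle v,\nabla_yg(x,y)\rangle,\qquad
F=\nabla\cL=\big(\nabla_xf-\nabla^2_{xy}g\,v,\ \nabla_yf-\nabla^2_{yy}g\,v,\ -\nabla_yg\big).
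\]
Call the three blocks $F_x,F_y,F_v$. Put $z_x=(y_x,v_x)$, where $v_x=[\nabla_{yy}^2g(x,y_x)]^{-1}\nabla_yf(x,y_x)$.

\begin{proposition}\label{p1}
There is a constant $\ell\ge1$ for which the following hold.
\begin{itemize}
\item[a)] One call gives an unbiased estimate $F(w;\xi)$ with variance at most $\ell^2$, and $\E\|F(w;\xi)-F(w';\xi)\|^2\le\ell^2\|w-w'\|^2$.
\item[b)] $F(x,z_x)=(\nabla h^{(m)}(x),0,0)$, and both $z_x$ and $\nabla h^{(m)}(x)$ are $\ell$-Lipschitz in $x$.
\item[c)] $|\cL(x,z)-h^{(m)}(x)|\le\frac\ell2\|z-z_x\|^2$.
\end{itemize}
\end{proposition}

\section{Federated Bilevel Optimization with Value Estimates}
All means are estimated by a median-of-means rule. The lemmas of this section hold on the event that every such estimate succeeds, which has probability at least $1-\beta$ (Appendix A).

An \emph{$e$-anchor} at $x$ is a pair $(w,\hat F)$ with $w=(x,z)$ such that
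\[
\|z-z_x\|\le Ke,\qquad\|\hat F-F(w)\|\le e .
\]
Here $K$ is the constant in \eqref{inner} below. By Proposition~\ref{p1}, $\|\hat F_x-\nabla h^{(m)}(x)\|\le(1+\ell K)e$.

\begin{lemma}[Anchors]\label{anchor}
Let $\|x\|$, $\|x'\|$ and $1/\gamma$ be at most polynomial in $1/\epsilon$. A client can perform the following operations without communication.
\begin{itemize}
\item[a)] \textsc{Reset}: build a $\gamma$-anchor at $x$ with $\tO(1+\gamma^{-2})$ calls.
\item[b)] \textsc{Move}: given an $e$-anchor at $x$, build an $(e+\gamma)$-anchor at $x'$ with $\tO(1+(\|x-x'\|+e)^2/\gamma^2)$ calls.
\end{itemize}
\end{lemma}

For a finite subset $S$ of a cube of side $R$, let $N_S(r)$ count the dyadic subcubes of side $r\in\{R,R/2,\dots\}$ that meet $S$. The next lemma is our main tool.

\begin{lemma}[Value estimates]\label{value}
Let $Q$ be a cube of side $R$ and let $0<\delta\le\min\{1,R^2\}$. Suppose $1/\delta$ and $\sup_{x\in Q}\|x\|$ are at most polynomial in $1/\epsilon$. For each point $x$ of a finite set $S\subset Q$, each client can compute one number so that the averages $\hat h(x)$ satisfy
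\[
|\hat h(x)-h(x)-c_Q|\le\delta\qquad(x\in S),
\]
where the offset $c_Q$ does not depend on $x$. The number of calls per client is
\[
\tO\Big(|S|+\frac{R^2}{\delta^2}+\max_r\frac{N_S(r)\min\{r^2,r^4\}}{\delta^2}\Big).
\]
\end{lemma}

FedTrap (Algorithm~\ref{trap}) keeps a box that contains a nearly stationary point. In each round it evaluates two cross-sections and discards a third of the box. FedGrid (Algorithm~\ref{grid}) spends one round on a grid and then descends from the best grid point. For $d\ge4$, Lemma~\ref{value} evaluates this grid with only $\tO(1)$ calls per point on average.

\begin{algorithm}[ht]
\caption{FedTrap}\label{trap}
\begin{algorithmic}[1]
\STATE \textbf{Input:} side length $R$. Set $Q_0=[-R/2,R/2]^d$ and $x_0=0$.
\STATE Set $I=d\lceil\log_{3/2}(2\ell\sqrt dR/\alpha)\rceil$ and $\lambda_t=\frac\alpha4(1+t/I)$.
\FOR{$t=0$ \textbf{to} $I-1$}
\STATE Choose a longest side of $Q_t$ and let $r$ be its length.
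\STATE Set $\delta=\min\{1,r^2,\alpha r/(200I)\}$ and $s=\min\{\sqrt{\delta/(\ell d)},\,\delta/(\alpha\sqrt d)\}$.
\STATE Take the two cross-sections that cut this side into thirds. Let $G$ consist of their coarsest regular grids of spacing at most $s$, corners included.
\STATE Obtain $\hat h$ on $G\cup\{x_t\}$ by Lemma~\ref{value}, using a cube of side $r$ that contains $Q_t$.
\STATE Set $A=\{u\in G:\hat h(u)+\lambda_t\|u-x_t\|\le\hat h(x_t)-2\delta\}$ and $x_{t+1}=\arg\min_{A\cup\{x_t\}}\hat h$.
\STATE Form $Q_{t+1}$ by removing from $Q_t$ the outer third that is farther from $x_{t+1}$.
\ENDFOR
\STATE \textbf{Return} $x_I$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{FedGrid}\label{grid}
\begin{algorithmic}[1]
\STATE \textbf{Input:} radius $D$ and integer $k$.
\STATE Obtain $\hat h$ on the grid of spacing $2D/k$ in $[-D,D]^d$ by Lemma~\ref{value}, with $\delta=k^{-2}$. Let $x_0$ minimize $\hat h$.
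\STATE Set $J=\lceil\log_2(1/\alpha)\rceil$ and $\gamma=\alpha/(4(1+\ell K)(J+1))$.
\FOR{$t=0,1,\dots$}
\STATE Each client builds an anchor at $x_t$ with parameter $\gamma$. It uses \textsc{Reset} if $2^J$ divides $t$. Otherwise it uses \textsc{Move} from $x_{t-2^i}$, where $2^i$ is the largest power of two dividing $t$.
\STATE The server averages the blocks $\hat F_x$ to get $\nu_t$. If $\|\nu_t\|\le3\alpha/4$, \textbf{return} $x_t$.
\STATE $x_{t+1}=x_t-\frac{\alpha}{2\ell}\,\nu_t/\|\nu_t\|$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
\subsection{Additional Assumptions}
For $d\le3$ we need nothing more. In higher dimension we use one of the following. The second implies the first.
\begin{assumption}\label{a3}
The function $h$ has a global minimizer of norm at most $D$.
\end{assumption}
\begin{assumption}\label{a4}
Every $x$ with $h(x)\le h(0)$ has norm at most $D$.
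\end{assumption}

\subsection{Convergence Analysis for FedTrap and FedGrid}
\begin{theorem}\label{t1}
Let Assumptions~\ref{a1} and~\ref{a2} hold. Suppose that either $d\le3$ and $R=10\Delta/\alpha$, or $d\le5$, Assumption~\ref{a4} holds and $R=4D$. With probability at least $1-\beta$, FedTrap returns an $\epsilon$-stationary point using
\[
\tO(\epsilon^{-1})\text{ calls per client}\qquad\text{and}\qquad O(\log(1/\epsilon))\text{ rounds}.
\]
Each client uploads $\tO(\epsilon^{-1})$ numbers in total.
\end{theorem}

\begin{theorem}\label{t2}
Let Assumptions~\ref{a1}--\ref{a3} hold, let $d\ge4$, and set $k=\lceil\epsilon^{-3/(2d+4)}\rceil$. With probability at least $1-\beta$, FedGrid returns an $\epsilon$-stationary point using
\[
\tO\big(\epsilon^{-\frac32+\frac3{d+2}}\big)\text{ calls per client}\qquad\text{and}\qquad O\big(\epsilon^{-1+\frac3{d+2}}\big)\text{ rounds}.
\]
\end{theorem}

\begin{remark}
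Both results also hold in expectation. Stop any run that exceeds its budget and output $0$. Then $\|\nabla h\|$ at the output is always at most polynomial in $1/\epsilon$, so taking $\beta$ to be a power of $\epsilon$ gives $\E\|\nabla h\|^2\le2\epsilon$. With $T$ calls per client, the rate $\tO(T^{-2/3})$ of \cite{LHH22} thus becomes $\tO(T^{-1})$ and $\tO(T^{-2/3-4/(3d)})$, respectively.
\end{remark}

\begin{remark}
The first message in FedGrid has $O(k^d)$ entries. If upload volume matters, take $k=\lceil\epsilon^{-1/(d+2)}\rceil$ in \eqref{trade}. Calls, rounds and uploaded numbers then all improve on \cite{LHH23} by the factor $\epsilon^{2/(d+2)}$, up to logarithms.
\end{remark}

\subsection{Lower Bounds}
In this subsection, algorithms may be randomized, communicate freely and reuse samples without limit. They must return an $\epsilon$-stationary point with probability at least $2/3$ on every instance of the class.

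\begin{theorem}\label{t3}
For suitable values of the problem constants and some $c>0$, all depending only on $d$, the following hold.
\begin{itemize}
\item[a)] For $d\ge1$, under Assumptions~\ref{a1}--\ref{a4}, the budget per client must be at least $c\,\epsilon^{-1}/\log(2M)-1$.
\item[b)] For $d\ge25$, under Assumptions~\ref{a1}--\ref{a3}, the total budget must be at least $c\,\epsilon^{-\frac32+\frac3{d+2}}$.
\item[c)] For $d\ge4$, under Assumptions~\ref{a1} and~\ref{a2}, the total budget must be at least $c\,\epsilon^{-31/30}$.
\end{itemize}
\end{theorem}

\begin{remark}
Part a) matches Theorem~\ref{t1}, and Theorem~\ref{t2} at $d=4$, up to logarithms. In these cases more clients give no linear speedup. Part b) matches Theorem~\ref{t2} for fixed $M$. Part c) shows that the range $d\le3$ in Theorem~\ref{t1} is sharp. The instances for b) and c) are smooth in mean square, as in \cite{ACD}. We do not claim these two bounds for the smaller class in which every sample is $L$-smooth.
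\end{remark}

\section{Application to Fair Federated Bilevel Learning}
In the group fairness model of \cite{LHH22}, the inner objective is a training loss weighted by group, and the outer objective is a validation loss. Write the weights as a softmax of logits $x$, with one logit fixed at zero. Use logistic loss with bounded features, and add $\frac\mu2\|y\|^2$ to the inner objective. The first three derivatives of the loss and of the softmax are bounded, so Assumptions~\ref{a1} and~\ref{a2} hold. Theorem~\ref{t1} then covers up to four groups. A ridge penalty on $x$ gives Assumption~\ref{a4} and covers up to six groups, which includes the five groups of the Adult task. We have not run experiments.

\section{Conclusion}
Whenever the minimum is attained, the $\epsilon^{-1.5}$ rate for federated bilevel optimization can be improved in every fixed outer dimension. The new exponent is optimal for $d\le4$ and $d\ge25$. Our constants grow at least exponentially with $d$, so the gain matters most when there are few outer variables. By \cite{ACD}, no dimension-free improvement is possible under Assumption~\ref{a2} for fixed $M$. We leave open the optimal exponent under Assumption~\ref{a3} for $5\le d\le24$, and the optimal number of rounds.

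{\small
\begin{thebibliography}{99}
\bibitem{LHH22} J. Li, F. Huang, H. Huang. Local stochastic bilevel optimization with momentum-based variance reduction. arXiv:2205.01608.
\bibitem{LHH23} J. Li, F. Huang, H. Huang. Communication-efficient federated bilevel optimization with global and local lower level problems. NeurIPS 2023.
\bibitem{ACD} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.
\bibitem{GW} S. Ghadimi, M. Wang. Approximation methods for bilevel programming. 2018.
\bibitem{Kh} P. Khanduri et al. A near-optimal algorithm for stochastic bilevel optimization via double-momentum. arXiv:2102.07367.
\bibitem{YJL} J. Yang, K. Ji, Y. Liang. Provably faster algorithms for bilevel optimization. NeurIPS 2021.
\bibitem{Guo} Z. Guo, Q. Hu, L. Zhang, T. Yang. Randomized stochastic variance-reduced methods for multi-task stochastic bilevel optimization. arXiv:2105.02266.
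\bibitem{HuQ} Q. Hu et al. Blockwise stochastic variance-reduced methods with parallel speedup for multi-block bilevel optimization. ICML 2023.
\bibitem{HuY} Y. Hu, J. Wang, Y. Xie, A. Krause, D. Kuhn. Contextual stochastic bilevel optimization. NeurIPS 2023.
\bibitem{PY} L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.
\bibitem{Dag} M. Dagr\'eou, P. Ablin, S. Vaiter, T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS 2022.
\bibitem{Gao} H. Gao. On the convergence of momentum-based algorithms for federated bilevel optimization problems. arXiv:2204.13299.
\bibitem{HZJ} M. Huang, D. Zhang, K. Ji. Achieving linear speedup in non-IID federated bilevel learning. arXiv:2302.05412.
\bibitem{Vav} S. Vavasis. Black-box complexity of local minimization. SIAM J. Optim. 3(1), 1993.
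\bibitem{BM} S. Bubeck, D. Mikulincer. How to trap a gradient flow. arXiv:2001.02968.
\bibitem{HZ} A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157.
\bibitem{ZHTS} H. Zhou, A. Han, A. Takeda, M. Sugiyama. The adaptive complexity of finding a stationary point. arXiv:2505.09045.
\bibitem{GD7} Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
\bibitem{FD} Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
\bibitem{Box} Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.46252.
\bibitem{Hei} S. Heinrich. Multilevel Monte Carlo methods. Large-Scale Scientific Computing, 2001.
\bibitem{PG} N. Pierce, M. Giles. Adjoint recovery of superconvergent functionals from PDE approximations. SIAM Review, 2000.
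\bibitem{Fang} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS 2018.
\bibitem{ZXG} D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS 2018.
\bibitem{Fan} J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. Ann. Statist., 1991.
\bibitem{NY} A. Nemirovsky, D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
\end{thebibliography}}

\appendix
\section{Preliminaries}
We use two standard facts. The first goes back to \cite{NY}.

\begin{proposition}\label{mom}
If $\E\|X-\E X\|^2\le s^2$, then $O((1+s^2/\gamma^2)\log(2/\beta'))$ independent copies of $X$ give an estimate within $\gamma$ of $\E X$, with probability at least $1-\beta'$.
\end{proposition}
\begin{proof}
By Chebyshev's inequality, the mean of $1+\lceil36s^2/\gamma^2\rceil$ copies is within $\gamma/3$ of $\E X$ with probability at least $3/4$. Form $\lceil8\log(1/\beta')\rceil$ such means. By Hoeffding's inequality, more than half are this close with probability at least $1-\beta'$. Return any mean that is within $2\gamma/3$ of more than half of the means.
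\end{proof}

Every estimate below uses this rule with fresh samples. As long as all estimates succeed, the algorithms make a number of them that is polynomial in $M/\epsilon$. Taking $\beta'=\beta(\epsilon/M)^{C}$ for a large constant $C$, all succeed with probability at least $1-\beta$. Appendices A--C work on this event.

\begin{proposition}\label{round}
If $x$ lies in a box with sides at most $s$, then some vertex $u$ of the box has $h(u)\le h(x)+\ell ds^2/8$.
\end{proposition}
\begin{proof}
Round the coordinates at random to get a vertex $U$ with $\E U=x$. Then $\E\|U-x\|^2\le ds^2/4$, and smoothness gives $\E h(U)\le h(x)+\frac\ell2\E\|U-x\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p1}]
By Jensen's inequality, the means of the four estimators are $L$-Lipschitz. Hence both Hessian blocks have norm at most $L$, and their estimators have second moment at most $2L^2+2\sigma^2$. Part a) follows from $\|v\|\le V$ and $Av-A'v'=(A-A')v+A'(v-v')$.

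The implicit function theorem shows that $y_x$ is $L/\mu$-Lipschitz and gives the identity in b). The map $v_x$ is a product of bounded Lipschitz maps, and $\|v_x\|\le V$. Since $F$ is Lipschitz, b) follows after enlarging $\ell$. For c), the function $\cL(x,\cdot)$ is $\ell$-smooth, with value $h^{(m)}(x)$ and gradient zero at $z_x$.
\end{proof}

\subsection{Bound for Inner Variable Error}
\begin{proof}[Proof of Lemma~\ref{anchor}]
Fix $x$. Given an estimate $\tilde F$ within $e$ of $F(x,z)$, update
\[
y^+=y+\tilde F_v/L,\qquad v^+=\Pi_{\|v\|\le V}(v+\tilde F_y/L).
\]
We have $\|I-\nabla_{yy}^2g/L\|\le1-\mu/L$ and $\|F_y(x,y,v_x)\|\le L(1+V)\|y-y_x\|$. Therefore
\begin{align*}
\|y^+-y_x\|&\le(1-\mu/L)\|y-y_x\|+e/L,\\
\|v^+-v_x\|&\le(1-\mu/L)\|v-v_x\|+(1+V)\|y-y_x\|+e/L.
\end{align*}
So $\|v-v_x\|+\frac{2L}{\mu}(1+V)\|y-y_x\|$ contracts by the factor $1-\frac{\mu}{2L}$, up to an additive $O(e)$. For some constant $K$, the iterates thus satisfy
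\begin{equation}\label{inner}
\|z^{(t)}-z_x\|\le\tfrac K2\big[(1-\tfrac\mu{2L})^t\|z^{(0)}-z_x\|+e\big].
\end{equation}

For \textsc{Reset}, start from $z^{(0)}=0$ and estimate $F$ directly to accuracy $\gamma$. Since $\|z_x\|\le\sqrt MC_y+V+\ell\|x\|$, we need $\tO(1)$ steps. One more estimate at the last iterate completes the anchor.

For \textsc{Move}, let $(w,\hat F)$ be the given anchor, and run the iteration at $x'$ from its $z$. At an iterate $w'$, estimate the mean of $F(w';\xi)-F(w;\xi)$ to accuracy $\gamma$ and add $\hat F$. The error is at most $e+\gamma$. The initial distance to $z_{x'}$ is at most $Ke+\ell\|x-x'\|$. By \eqref{inner}, $\tO(1)$ steps suffice, and all iterates have $\|w'-w\|=O(\|x-x'\|+e+\gamma)$. Propositions~\ref{p1}a) and~\ref{mom} give the cost.
\end{proof}

\subsection{Bound for Value Error}
\begin{proof}[Proof of Lemma~\ref{value}]
Fix a client and a tolerance $\delta'\le\delta$, chosen below. Put $r_j=2^{-j}R$ and $e_j=\delta'/r_j$. Let $J$ be the largest index with $r_J\ge\sqrt{\delta'}$. Then $e_{j+1}=2e_j$, and $e_j\le\sqrt{\delta'}\le r_j$ for $j\le J$.

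For $x\in S$, let $c_0,\dots,c_J$ be the centers of nested dyadic cubes of sides $r_0,\dots,r_J$ that contain $x$, and let $c_{J+1}=x$. These chains form a tree, and we process each node once. A node at depth $j$ receives an $e_j$-anchor $(w_j,\hat F_j)$ and a label. The root uses \textsc{Reset}, at cost $\tO(R^2/\delta'^2)$, and has label $0$.

Consider an edge from depth $j$ to depth $j+1$. Once both anchors are built, $\pi=w_{j+1}-w_j$ satisfies
\[
\|\pi\|\le\rho_j:=\big((1+\ell)\sqrt d+3K\big)r_j .
\]
The child's label is the parent's label plus an estimate of $\cL(w_{j+1})-\cL(w_j)$.

\emph{Short edges, $r_j\le1$.} Build the child's anchor by \textsc{Move} with $\gamma=e_j$, at cost $\tO(r_j^2/e_j^2)=\tO(r_j^4/\delta'^2)$. For $U$ uniform on $[0,1]$, the variable
\[
X=\langle F(w_j+U\pi;\xi)-F(w_j;\xi),\pi\rangle
\]
has mean $\cL(w_{j+1})-\cL(w_j)-\langle F(w_j),\pi\rangle$ and second moment at most $\ell^2\rho_j^4$. Estimate this mean to accuracy $\delta'$ and add $\langle\hat F_j,\pi\rangle$. The cost is again $\tO(r_j^4/\delta'^2)$, and the error is at most $\delta'+e_j\rho_j=O(\delta')$.

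\emph{Long edges, $r_j>1$.} Build the child's anchor by \textsc{Reset}. Let $n=\lceil\ell^2\rho_j^2/\delta'^2\rceil$. With independent samples, the Riemann sum
\[
X=\frac1n\sum_{i=0}^{n-1}\langle F(w_j+\tfrac in\pi;\xi_i),\pi\rangle
\]
has bias at most $\ell\rho_j^2/n\le\delta'$ and variance at most $\delta'^2$. So $\tO(1)$ copies give error at most $2\delta'$. The edge costs $\tO(r_j^2/\delta'^2)$.

By telescoping, the label of $x$ is within $O((J+1)\delta')$ of $\cL(w_{J+1})-\cL(w_0)$. Proposition~\ref{p1}c) gives $|\cL(w_{J+1})-h^{(m)}(x)|=O(e_{J+1}^2)=O(\delta')$. With $\delta'=\delta/(C\log(1/\epsilon))$ for a large constant $C$, the total error is at most $\delta$. The offset $c_Q$ is the average over clients of $-\cL(w_0)$.

For $j<J$, at most $2^dN_S(r_j)$ edges leave depth $j$. Each of the $|S|$ edges leaving depth $J$ costs $\tO(1)$, because $r_J^4<16\delta'^2$. Summing over the logarithmically many depths proves the bound.
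\end{proof}

\section{Proof for the FedTrap Algorithm}
\subsection{Trapping Lemma}
\begin{lemma}\label{inv}
For $0\le t\le I$, we have $x_t\in Q_t$, and $h(u)+\lambda_t\|u-x_t\|>h(x_t)$ for all $u\in\partial Q_t$.
\end{lemma}
\begin{proof}
For $t=0$, this follows from $\lambda_0R/2>\Delta$ or from Assumption~\ref{a4}. Suppose it holds at $t$. Differences of $\hat h$ are within $2\delta$ of differences of $h$, so the definition of $A$ gives
\begin{equation}\label{reach}
h(x_{t+1})+\lambda_t\|x_{t+1}-x_t\|\le h(x_t).
\end{equation}
Put $\Psi(u)=h(u)+\lambda_t\|u-x_{t+1}\|-h(x_{t+1})$. By \eqref{reach} and the triangle inequality,
\[
\Psi(u)\ge h(u)+\lambda_t\|u-x_t\|-h(x_t).
\]
Hence $\Psi>0$ on $\partial Q_t$ and $\Psi\ge-4\delta$ on $G\setminus A$. On $A$ we have $\Psi\ge-2\delta$, by the choice of $x_{t+1}$.

Let $u$ lie on one of the two cross-sections. Proposition~\ref{round} gives $u'\in G$ with $h(u')\le h(u)+\delta$ and $\lambda_t\|u-u'\|\le\delta$. So $\Psi(u)\ge-6\delta$. The box $Q_{t+1}$ contains $x_{t+1}$, and its new face is at distance at least $r/6$ from $x_{t+1}$. On that face,
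\[
\Psi(u)+(\lambda_{t+1}-\lambda_t)\|u-x_{t+1}\|\ge-6\delta+\frac{\alpha r}{24I}>0 .
\]
The other faces lie in $\partial Q_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{t1}}
By Lemma~\ref{inv}, a minimizer of $h(u)+\lambda_I\|u-x_I\|$ over $Q_I$ is interior. At this point $\|\nabla h\|\le\lambda_I=\alpha/2$. Every $d$ iterations shrink all sides by the factor $2/3$, so $Q_I$ has diameter at most $\alpha/(2\ell)$. Thus $\|\nabla h(x_I)\|\le\alpha$.

Each iteration is one round, and $I=O(\log(1/\epsilon))$. Throughout, $\alpha/(2\ell\sqrt d)\le r\le O(1/\alpha)$. Hence $1/\delta=\tO(1/(\alpha r))$ and $r/s=\tO(\sqrt{r/\alpha})$. For $S=G\cup\{x_t\}$ we get
\[
|S|=\tO\big((r/\alpha)^{(d-1)/2}\big),\qquad N_S(\rho)=O\big((r/\rho)^{d-1}\big).
\]
By Lemma~\ref{value}, one iteration costs
\[
\tO\Big(|S|+\alpha^{-2}+\alpha^{-2}\max_{\rho\le r}\,(r/\rho)^{d-3}\min\{1,\rho^2\}\Big).
\]
If $d\le3$, the maximum is at most $1$, and $r/\alpha=O(\alpha^{-2})$ gives $|S|=\tO(\alpha^{-2})$. If $d\le5$ and $r\le4D$, the maximum is at most $r^2$, and again $|S|=\tO(\alpha^{-2})$. Each client uploads $|S|$ numbers per round. \qed

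\section{Proof for the FedGrid Algorithm}
\subsection{Descent Lemma}
\begin{lemma}\label{desc}
Suppose $h(x_0)-\inf h\le\Gamma=O(1)$. Then the loop of FedGrid returns an $\epsilon$-stationary point within $n=1+8\ell\Gamma/\epsilon$ iterations, using $\tO(\alpha^{-2}+n/\alpha)$ calls per client.
\end{lemma}
\begin{proof}
Each anchor results from one \textsc{Reset} and at most $J$ uses of \textsc{Move}. It is therefore a $(J+1)\gamma$-anchor, and $\|\nu_t-\nabla h(x_t)\|\le\alpha/4$. So a returned point is $\epsilon$-stationary. If the loop continues, then $\langle\nabla h(x_t),\nu_t/\|\nu_t\|\rangle\ge\alpha/2$, and
\[
h(x_{t+1})\le h(x_t)-\frac{\alpha^2}{4\ell}+\frac{\alpha^2}{8\ell}=h(x_t)-\frac{\epsilon}{8\ell}.
\]
This bounds the number of iterations. There are at most $1+n2^{-J}$ resets, each of cost $\tO(\alpha^{-2})$. For $i<J$, at most $n2^{-i}$ moves span $2^i$ steps. Each covers a distance $O(2^i\alpha)$ and costs $\tO(4^i)$. Summing, with $2^J=\Theta(1/\alpha)$, gives the claim.
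\end{proof}

\subsection{Proof of Theorem~\ref{t2}}
The grid $S$ has $O(k^d)$ points. Since $d\ge4$,
\[
N_S(r)\le\min\{|S|,(2D/r)^d\}\le|S|^{1-4/d}(2D/r)^4 .
\]
With $\delta=k^{-2}$, Lemma~\ref{value} therefore costs $\tO(k^d)$. Proposition~\ref{round}, applied at a global minimizer, gives
\[
h(x_0)-\min h\le\ell dD^2/(2k^2)+2\delta=O(k^{-2}).
\]
By Lemma~\ref{desc}, FedGrid uses
\begin{equation}\label{trade}
\tO\big(k^d+\epsilon^{-1}+k^{-2}\epsilon^{-3/2}\big)\text{ calls per client}\qquad\text{and}\qquad O\big(1+k^{-2}\epsilon^{-1}\big)\text{ rounds}.
\end{equation}
Substituting $k=\lceil\epsilon^{-3/(2d+4)}\rceil$ proves the theorem. \qed

\section{Proof for the Lower Bounds}
\subsection{Proof of Theorem~\ref{t3}a)}
Let $\lambda=1/(16\alpha)\ge2$, $p=500$ and $\xi\sim\mathcal N(0,I_p)$. Define
\[
g^{(m)}(x,y;\xi)=\tfrac12\|y-\theta^{(m)}-\xi\|^2,\qquad
f^{(m)}(x,y)=\sqrt{1+\|x\|^2}+\frac{\sin(\lambda x_1)}{2p\lambda^2}\sum_{i=1}^p\sin(\lambda y_i).
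\]
If $\frac1M\sum_m\|\theta^{(m)}\|^2\le100p$, Assumptions~\ref{a1}--\ref{a4} hold with absolute constants. We have
\[
h(x)=\sqrt{1+\|x\|^2}+\frac{\bar s}{2\lambda^2}\sin(\lambda x_1),\qquad \bar s=\frac1{Mp}\sum_{m,i}\sin(\lambda\theta_i^{(m)}).
\]
Suppose $\bar s\ge1/4$. If $\|x\|\ge1/\lambda$, then $\|\nabla h\|\ge(1+\lambda^2)^{-1/2}-1/(2\lambda)>\alpha$. If $\|x\|<1/\lambda$ and $x_1\ge0$, then $\partial_1h\ge\cos(1)/(8\lambda)>\alpha$. So every $\epsilon$-stationary point has $x_1<0$. Likewise, $\bar s\le-1/4$ forces $x_1>0$.

Let $\varphi$ be the standard normal density. Under $\mathbb P_\pm$, draw all $\theta_i^{(m)}$ independently from $\varphi(\theta)(1\pm\sin\lambda\theta)$. Then $\E_\pm\sin\lambda\theta=\pm(1-e^{-2\lambda^2})/2$ and $\E_\pm\theta^2=1$. By Chebyshev's and Markov's inequalities, with probability at least $0.95$ the instance is admissible and $\pm\bar s\ge1/4$. A correct algorithm therefore has $\mathbb P_+(x_1<0)-\mathbb P_-(x_1<0)>1/5$.

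With $T$ calls per client, the algorithm sees at most $T$ noisy copies of each $\theta_i^{(m)}$. Relative to their law under the prior $\varphi$, these copies have density $1\pm\E_\varphi[\sin\lambda\theta\mid\text{copies}]$. The posterior under $\varphi$ is normal with variance $1/(T+1)$, so this conditional mean is at most $e^{-\lambda^2/(2T+2)}$ in absolute value. The total variation distance between the two laws of all the data is thus at most $Mp\,e^{-\lambda^2/(2T+2)}$. Hence $T+1\ge\lambda^2/(2\log(5Mp))$. \qed

\subsection{Progress Lemma}
For b) and c), all clients have $f^{(m)}(x,y;\xi)=h(x;\xi)$ and $g^{(m)}=y^2/2$. The inner problem plays no further role, and we reuse the letters $u,v,z$. Assumption~\ref{a2} holds if $\E\|\nabla h(x;\xi)\|^2$ and $\E\|\nabla^2h(x;\xi)\|^2$ are uniformly $O(1)$, by integration along segments. The instance will be random, so it suffices to treat deterministic algorithms.

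The function $h(\cdot;\xi)$ will be a locally finite sum of terms, each with a \emph{level} in $\{0,\dots,N\}$. To \emph{mask} a term at rate $q'$ is to multiply it by $\mathrm{Bernoulli}(q')/q'$, independently over terms and samples. Unmasked terms have rate $1$. A call \emph{hits} a term if its point lies in the closed support of the term and the mask is nonzero. We count the output as one more call. We also treat a target set $Z$ as the support of an unmasked term of level $N$ with value zero. Let $\mathcal F_J$ be a $\sigma$-field that determines all terms of levels at most $J$ and their masks.

\begin{lemma}\label{prog}
Suppose that for each $J<N$, given $\mathcal F_J$, any fixed call hits level $J+m$ with probability at most $qm^{-4}+\pi_m$ for all $m\ge1$. Here $\pi_m\ge0$ may depend on the call, and $\sum_m\pi_m\le\pi$. Then an algorithm with $T$ calls hits level $N$ with probability at most $8Tq/N+2TN\pi$.
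\end{lemma}
\begin{proof}
The highest level hit so far starts at $0$ and increases by jumps. Let $T_0=2T/N$. Call a jump of length $m$ \emph{fast} if it occurs within $mT_0$ calls of the previous jump, or of the start. The other jumps have total length at most $T/T_0=N/2$.

Fix $J$, and run the algorithm with all levels above $J$ deleted. This run is $\mathcal F_J$-measurable. So is the first time $\tau$ at which it hits level $J$, where $\tau=0$ for $J=0$. The true run makes the same calls up to and including its first hit above level $J$. A fast jump from $J$ to $J+m$ therefore requires one of the first $mT_0$ calls after $\tau$ in the truncated run to hit level $J+m$. The expected length of a fast jump from $J$, counted as zero if there is none, is at most
\[
\sum_{m\ge1}m\cdot mT_0\cdot qm^{-4}+TN\pi\le2T_0q+TN\pi .
\]
To reach level $N$, the fast jumps must have total length at least $N/2$. Sum over $J<N$ and apply Markov's inequality.
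\end{proof}

Both constructions use the following functions. Fix a smooth $\phi$ with $\phi=1$ on $(-\infty,1]$, $\phi=0$ on $[2,\infty)$ and $\phi'<0$ on $(1,2)$. For $i\in\mathbb Z$, put
\[
\chi_i(t)=\phi(4(t-i-1)+\tfrac32)-\phi(4(t-i)+\tfrac32).
\]
These form a partition of unity. Each $\chi_i$ is supported in $[i-\frac18,i+\frac98]$ and equals $1$ on $[i+\frac18,i+\frac78]$. Define a background $b$ and a depth $\Lambda$ by
\[
b'(t)=2\phi(-t)-1,\quad b(0)=0,\qquad \Lambda'(t)=2\phi(-t-1),\quad\Lambda(-3)=1 .
\]
Then $b$ is bounded below, $\Lambda\ge1$, and $b'-\Lambda'\le-1$ everywhere. For $t\ge-1$ we have $b'=1$ and $\Lambda(t)=2t+C_1$, with $5\le C_1\le7$.

\subsection{Proof of Theorem~\ref{t3}b)}
The instance has stationary points in two places: a small hidden pit, which contains the minimizer, and the end of a long hidden path.

Let $n$ be large and even, and set
\[
a=n^{-2},\quad\omega=n^{-1/2},\quad\rho=14,\quad B=\lceil na^{6/(d+2)}\rceil,\quad t_j=2nj,\quad\delta=at_B .
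\]
Then $\delta=\Theta(a^{6/(d+2)})$ and $t_B\le n^2$. Write the first $25$ coordinates of $x$ as $(t,z)$, where $z=(u,v)$, $u=(u',u'')$ and $u',u'',v\in\R^8$.

\paragraph{The path.}
Let $v_0=0$, and let $v_1,\dots,v_B$ be independent and uniform on $[-n,n]^8$. We define knots $z_i$, with $z_i=0$ for $i\le0$ and $z_{t_j}=(0,v_j)$. Step $i$ goes from $z_i$ to $z_{i+1}$. For $0\le j<B$, block $j$ has two halves.
\begin{itemize}
\item The steps $t_j\le i<t_j+n$ are \emph{walk steps}. They add an independent uniform vector from $[-1,1]^8$ to $u'$ if $i$ is even, and to $u''$ if $i$ is odd.
\item The next $n$ steps are equal, and lead in a straight line to $z_{t_{j+1}}$.
\end{itemize}
Every step has length at most $7=\rho/2$.

For a walk step $i$ of block $j$, set $E_i=2t_j$. Let $\Sigma_i$ multiply the half of $u$ that does not move by $1/\omega$, and all other coordinates by $1/\rho$. For every other step, set $E_i=0$ and $\Sigma_i=\rho^{-1}\mathrm{Id}$. Define
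\[
S_i(z)=\phi(\|\Sigma_i(z-z_i)\|),\qquad G_j(v)=\phi\Big(\frac{\|v-v_j\|}{2\rho}\Big),\qquad \Xi_j=\sum_{i=t_j}^{t_j+n-1}\chi_i .
\]
Let $\psi(r)=\phi(2(r+2)/5)$, and let $P(r)=\sum_ss\,\psi(r/s)$, where $s$ runs over the integer powers of two in $[\omega/4,5\rho]$. The derivative $\psi'$ is supported in $[\frac12,3]$ and is negative on $[1,2]$. So $P$ is nonincreasing, $P$ and $P'$ are $O(1)$, and $-P'\ge c_0>0$ on $[\omega/2,5\rho]$. For a small absolute constant $\eta$, put
\begin{align*}
H(t,z)={}&b(t)+\eta^2\big(\sqrt{1+\|u\|^2}+\sqrt{1+\|v\|^2}\big)-\sum_{i<t_B}\chi_i(t)(\Lambda(t)-E_i)S_i(z)\\
&-\sum_{0\le j<B}2t_j\,\Xi_j(t)G_j(v)-\eta\sum_{0\le i<t_B}\phi(8|t-i|)\,P(\|z-z_i\|).
\end{align*}
On the support of $\chi_i$ we have $\Lambda-E_i\ge1$. For walk steps we also have $\Lambda-E_i=O(n)$, because the wide term $G_j$ carries the depth gained in earlier blocks. This is what lets $S_i$ be thin.

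\paragraph{The gradient is large.}
We claim that $\|\nabla H\|=\Omega(1)$ outside
\[
Z=\{|t-t_B|\le\tfrac12,\ \|v-v_B\|\le3\rho\}.
\]

\emph{The two ends.} If $t\ge t_B-\frac12$, the three sums vanish outside $Z$, and $\partial_tH=1$. Let $t\le-\frac12$. For $\|z\|\le1$ we have $\partial_tH=b'-\Lambda'\le-1$. For $\|z\|>1$, all terms are nondecreasing along rays from $z=0$, and the square roots contribute a slope $\Omega(\eta^2)$.

\emph{Between knots.} In the remaining range, first let $i+\frac18<t<i+\frac78$. Then $\partial_tH=1-2S_i+O(\eta)$, which suffices unless $S_i\in[\frac14,\frac34]$. In that case $\|\nabla S_i\|=\Omega(1)$ and $\|z-z_i\|<2\rho$. Any active $G_j$ is then locally constant, so $\|\nabla_zH\|\ge\|\nabla S_i\|-O(\eta)$.

\emph{Near a knot.} Let $|t-i|\le\frac18$ and $r=\|z-z_i\|$. The active shapes are $S_{i-1}$, $S_i$ and at most one $G_j$. Since $\|\Sigma_{i-1}(z_i-z_{i-1})\|\le\frac12$, each of them equals $1$ for $r\le\omega/2$. By convexity of the norm, each is nonincreasing along rays from $z_i$.
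\begin{itemize}
\item If $r<\omega/2$, then $\partial_tH=b'-\Lambda'=-1$.
\item If $\omega/2\le r\le5\rho$, the radial derivative is at least $c_0\eta-2\eta^2$.
\item If $r>5\rho$, then $S_{i-1}$ and $S_i$ vanish nearby. So $\partial_tH\ge1$, unless $i=t_j$ and $G_j(v)>0$. In that case $z_i=(0,v_j)$ and $\|u\|\ge3\rho$, so the derivative along $u/\|u\|$ is at least $\eta^2/2$.
\end{itemize}
This proves the claim.

\paragraph{The oracle.}
In the last sum of $H$, mask the summand of scale $s$ at knot $i$ at rate $q_s=a^2s^{-4}\le1$. Draw $x^\circ$ uniformly from the unit ball of $\R^d$, and set
\[
h(x;\xi)=aH(t,z;\xi)-C_0\,\delta\,\phi(\|x-x^\circ\|/\sqrt\delta).
\]
The last term is the pit. The unmasked terms of $h$ have first and second derivatives of size $O(1+at_B+an/\omega^2)=O(1)$, and only $O(1)$ of them are active at any point. At most one knot has active masked terms. Their first and second derivatives have root mean square $O(as^{-1}q_s^{-1/2})=O(s)$, which sums to $O(1)$ over $s$. So Assumption~\ref{a2} holds.

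We have $aH\ge-O(\delta)$ everywhere and $aH\le O(\delta)$ on the unit ball. For a large constant $C_0$, the minimum of $h$ is therefore attained in the pit. Assumptions~\ref{a1} and~\ref{a3} hold, with $D=3$.

\paragraph{The path is hidden.}
Consider the function without the pit. Give index $i$ to the terms centered at $z_i$, index $t_j$ to the $G_j$ term, and index $t_B$ to $Z$. Indices $i\le0$ and the background terms form level $0$. In block $j$, each index $t_j<i<t_j+n/2$ is a level of its own, and the indices $t_j+n/2\le i\le t_{j+1}$ form one further level. The top level is $N=t_B/4$.

Let $\mathcal F_J$ be generated by the knots and masks of levels at most $J$. The last known knot has an index $i_0\in[t_j,t_j+n/2)$ for some $j$. A call can hit only $O(1)$ indices, and these are determined by its $t$-coordinate. We use the standard fact that a sum of $m$ independent uniform variables on $[-1,1]$ has density $O(m^{-1/2})$.

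First let $i_0<i<t_j+n$ have level $J+m$, so that $i-i_0\ge m$. The half of $u$ that moved in step $i-1$ has received at least $m/2$ unknown increments. Its conditional density in $\R^8$ is $O(m^{-4})$. This is also the half in which $S_i$ is thin. So a fixed call hits index $i$ with probability
\[
O\Big(m^{-4}\big(\omega^8+\textstyle\sum_sq_ss^8\big)\Big)=O(a^2m^{-4}).
\]
Next let $t_j+n\le i<t_{j+1}$. Then $z_i=\theta z_{t_j+n}+(1-\theta)(0,v_{j+1})$ for some $\theta\in[0,1]$. The $u$-part of $z_{t_j+n}$ has conditional density $O(n^{-8})$ in $\R^{16}$, and $v_{j+1}$ has density $O(n^{-8})$ in $\R^8$. One of the two has weight at least $\frac12$, so the hit probability is $O(n^{-8})$. For $i\ge t_{j+1}$, the $v$-part of $z_i$ is a convex combination of at most two unknown vectors $v_l$, and the same bound holds. Thus Lemma~\ref{prog} applies with $q=O(a^2)$ and $\pi=O(n^{-8})$.

\paragraph{Conclusion.}
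Take $T=\lfloor cN/a^2\rfloor$, and note that $N/a^2=\Theta(a^{-3d/(d+2)})=\Theta(\delta^{-d/2})$. Since $N\le n^2$, Lemma~\ref{prog} shows that the run without the pit reaches $Z$ with probability $O(c)$. That run is independent of $x^\circ$, so it touches the support of the pit with probability at most $T(2\sqrt\delta)^d=O(c)$. If neither event occurs, the true run is identical to it, and its output has $\|\nabla h\|=\Omega(a)$. Choose $c$ small, and choose $n$ so that $a=\Theta(\alpha)$ and this gradient bound exceeds $\alpha$. Then $T=\Omega(\epsilon^{-3d/(2d+4)})$, as claimed. \qed

\subsection{Proof of Theorem~\ref{t3}c)}
It suffices to take $d=4$, with coordinates $(t,u)\in\R\times\R^3$. Let $\rho=N^{-4}$ and $\omega=N^{-14}$. Draw $c_j$ for $j\ge1$ and $\zeta_j$ for $j\ge0$ independently and uniformly from the unit ball. Set them to zero for all other $j$. Put $z_{2j}=c_j$ and $z_{2j+1}=c_j+\rho\zeta_j$. On $[i,i+1]$, let
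\[
\gamma(t)=\theta z_i+(1-\theta)z_{i+1},\qquad\theta=\phi(2(t-i)+\tfrac12).
\]
This curve is smooth, and is constant within $\frac14$ of each integer. With $r=\|u-\gamma(t)\|$, define
\[
A_j=\chi_{2j}\,\phi\Big(\frac{\|u-c_j\|}{2\rho}\Big),\qquad B_j=\chi_{2j+1}\,\phi\Big(\frac r\omega\Big),\qquad
P_j=(\chi_{2j}+\chi_{2j+1})\int_r^\infty\!\Big(1-\phi\Big(\frac{2s}\omega\Big)\Big)\phi\Big(\frac s{5\rho}\Big)ds .
\]
Let $W=\sum_{j<N}(A_j+B_j)$. Choose an absolute constant $\eta\le\frac14$ with $\eta\|\gamma'\|\le\frac14$, and put
\[
H=b(t)+\eta\sqrt{\omega^2+\|u\|^2}-\Lambda(t)W-\sum_{j\in\mathbb Z}P_j .
\]

\paragraph{The gradient is large.}
Write $\partial_\parallel$ for the derivative along $(1,\gamma'(t))$. The sum $\sum_jP_j$ depends only on $r$, so $\partial_\parallel$ annihilates it. On the support of $\chi_{2j}$ we have $\|\gamma-c_j\|\le\rho$. Hence $W$ is nonincreasing along rays from $\gamma(t)$.
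\begin{itemize}
\item If $\omega\le r\le5\rho$, the radial derivative of $H$ is at least $1-\eta$.
\item If $r<\omega$ and $t<2N-\frac12$, then $W=1$ nearby and $\partial_\parallel H\le-\frac34$.
\item If $r>5\rho$ or $t>2N+\frac12$, then $W=0$ nearby. For $t\ge-1$ we get $\partial_\parallel H\ge\frac34$. For $t<-1$ we have $\gamma=0$, and the radial derivative is at least $\eta/2$.
\end{itemize}
So $\|\nabla H\|=\Omega(1)$ outside $Z=\{|t-2N|\le\frac12,\ r\le\omega\}$.

\paragraph{The oracle.}
Let $h(x)=N^{-1}H(\omega x)$. Its initial gap is $O(1)$. After this scaling, the first and second derivatives of $\Lambda A_j$, $\Lambda B_j$ and $P_j$ are $O(\omega/\rho)$, $O(1)$ and $O(\omega/N)$, respectively. Mask $\Lambda A_j$ at rate $(\omega/\rho)^2=N^{-20}$, and $P_j$ at rate $(\omega/N)^2=N^{-30}$. Only $O(1)$ terms are active at any $t$, so Assumptions~\ref{a1} and~\ref{a2} hold.

\paragraph{The path is hidden.}
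Give level $j$ to $A_j$ and level $j+1$ to $B_j$ and $P_j$, clipping levels to $[0,N]$. Let $\mathcal F_J$ be generated by $c_j$ for $j\le J$, $\zeta_j$ for $j<J$, and the masks of levels at most $J$.

A fixed call hits $P_J$ with probability at most $N^{-30}$. On the support of $\chi_{2J+1}$, one of $\rho\zeta_J$ and $c_{J+1}$ has weight at least $\frac12$ in $\gamma(t)$. So the call hits $B_J$ with probability $O((\omega/\rho)^3)=O(N^{-30})$.

For $j>J$, the terms $A_j$ and $P_j$ are supported in $r\le10\rho$, and $B_j$ in $r\le2\omega$. At these times, one of the unknown vectors $c_j,c_{j+1}$ has weight at least $\frac12$ in $\gamma(t)$. So the probability of hitting any of these terms is $O(N^{-20}\rho^3+\omega^3)=O(N^{-32})$. The set $Z$ lies in $r\le\omega$ and obeys the same bounds as the terms $B_j$.

Lemma~\ref{prog} therefore applies with $q=O(N^{-30})$ and $\pi=O(N^{-32})$. With $T=\lfloor cN^{31}\rfloor$ calls, the output reaches $Z$ with probability $O(c)$. Otherwise $\|\nabla h\|^2=\Omega((\omega/N)^2)=\Omega(N^{-30})$. Choosing $c$ small and $N=\Theta(\epsilon^{-1/30})$ completes the proof. \qed

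\end{document}
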